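\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Po}{\mathcal P}
\newcommand{\E}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\cB}{\overline B}

\title{Counting Phantoms: A Sharp Bound on the Posterior Modes in Electrical Impedance Tomography with One Current}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian reconstruction may contain phantoms, that is, separate families of parameters that explain the same data. This paper determines how many there can be in planar electrical impedance tomography with one applied current and finitely many boundary voltages. If the current has $2n$ simple zeros, the isotropic conductivities that reproduce the data form at most $\frac1n\binom{2n-2}{n-1}$ connected components, whatever the number and position of the electrodes. The components are classified by an explicit finite poset of noncrossing partitions, which depends only on the ordering of the measured voltages. The bound is attained for every $n$ on an open set of data; the current $\cos4\varphi$ with forty equally spaced electrodes gives five components. Under any Gaussian prior of full support, the components are exactly the metastable modes of the posterior as the noise level $\sigma$ vanishes. Each keeps positive mass, barriers of order $\sigma^{-2}$ separate them, and a weak Poincar\'e inequality holds inside each one uniformly in $\sigma$. The separation also occurs for inclusions made of finitely many disks.
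\end{abstract}

\section{Introduction}

A Bayesian solution of an inverse problem is only as reliable as the exploration of its posterior distribution. Most Markov chain Monte Carlo (MCMC) methods move by small steps, and an expensive forward map is often replaced by a surrogate that is refined where the chain has been \cite{Conrad,Roberts}. Both devices are local. If the parameters that explain the data form several separated regions, the computation can settle in one of them and report an uncertainty that omits the others.

Galaviz, Christen and Capella \cite{GCC} build a surrogate from a finite design of PDE solutions and test it on electrical impedance tomography (EIT) in a disk, with a single current of frequency four. One of their posteriors is bimodal, and they call the second reconstruction a \emph{phantom}. As further work, they propose treating high-dimensional parameters and refining the design only near the support of the posterior. Both proposals depend on the following question. When the conductivity is an arbitrary function, how many separate regions must a design cover, and can they be recognized from the data?

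Earlier work on this question falls into three groups. The first concerns Bayesian computation. The EIT posterior is well defined for a wide range of priors \cite{DS}. Polynomial-time sampling is known for some PDE models once the chain starts in a region of log-concavity \cite{NW}. Bandeira, Maillard, Nickl and Wang \cite{BMNW} prove exponential lower bounds for local MCMC under Gaussian priors, for regression maps constructed for that purpose.

The second group concerns the planar conductivity equation. A potential and its stream function form a quasiregular map, which is a branched covering up to a change of variables \cite{AIM}. Alessandrini and Magnanini \cite{AM} use this to control the interior critical points by the oscillation of the boundary data. Marino and Spagnolo \cite{MS} show that isotropic media can imitate anisotropic ones, and Kohn and Vogelius \cite{KV} exploit this kind of relaxation in EIT.

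The third group concerns branched coverings themselves. Titus, Blank and Marx \cite{Titus,Blank,Marx} describe when a closed plane curve bounds an immersed or branched disk. An example of Milnor shows that the disk need not be unique; see \cite{GC}. This is the topological source of the phantoms studied here. Level curves of harmonic polynomials are encoded by noncrossing partitions in \cite{MSS}. Dougherty and McCammond \cite{DM} describe spaces of polynomials of degree $n$ through chains of such partitions, of which $n^{n-2}$ are maximal.

Each group leaves the question open. The sampling results do not describe the global shape of the EIT posterior, and a count of critical points does not say whether two solutions can be joined. The topological results concern a fully known curve or an unconstrained polynomial, with no isotropy condition. We know of no earlier bound on the number of components of the set of conductivities that fit given EIT data.

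In this paper we answer the question for one current with $2n$ simple zeros. The components correspond bijectively to those of a finite poset, which can be written down without solving any PDE (Theorem~\ref{thm:class}). Their number is at most the Catalan number
\[
\Cat_{n-1}=\frac1n\binom{2n-2}{n-1}=1,\ 1,\ 2,\ 5,\ 14,\ 42,\dots\qquad(n=1,2,3,\dots)
\]
(Theorem~\ref{thm:cat}), and this bound is attained (Theorem~\ref{thm:sharp}). They are the metastable modes of the small-noise posterior (Theorem~\ref{thm:post}). Thus the currents $\cos\varphi$ and $\cos2\varphi$ never produce such phantoms, while every higher frequency can.

Section~\ref{sec:setting} fixes the model and lists the known results that we use. Section~\ref{sec:main} proves the classification, the bound and the statements on the posterior. Section~\ref{sec:examples} constructs the extremal data and treats disk inclusions. Section~\ref{sec:discussion} discusses consequences and limitations.

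\section{General setting and notations}\label{sec:setting}

Let $B\subset\R^2=\mathbb C$ be the unit disk. The current $f\in C^\infty(\partial B)$ has mean zero and exactly $2n$ zeros, all simple. Let $\A_K$ be the set of symmetric measurable matrix fields with $K^{-1}I\le A\le KI$. For $A\in\A_K$, the potential $u_A\in H^1(B)$ is defined by
\begin{equation}\label{eq:pde}
\int_BA\nabla u_A\cdot\nabla\phi=\int_{\partial B}f\phi\quad\text{for all }\phi\in H^1(B),\qquad\int_{\partial B}u_A=0.
\end{equation}
It is continuous on $\cB$ (Lemma~\ref{lem:forward}). We fix distinct points $x_1,\dots,x_m\in\partial B$, called electrodes, and set $\G(A)=(u_A(x_k))_{k=1}^m$.

The unknown conductivity is isotropic, $A=e^\theta I$, and we then write $u_\theta$ and $\G(\theta)$. Matrix fields serve only as a tool. The parameter $\theta$ lies in a separable Banach space $\Theta$ with continuous inclusions $C^\infty(\cB)\subset\Theta\subset C(\cB)$, the first one dense. Examples are $C^k(\cB)$ and $H^s(B)$ with $s>1$. The observation is $\G(\theta)+\sigma\xi$ with $\xi\sim N(0,I_m)$.

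\begin{definition}
For $y\in\R^m$, let $\Theta_y=\{\theta\in\Theta:\G(\theta)=y\}$. A \emph{branch} is a connected component of $\Theta_y$. We also write $y(x_k)$ for $y_k$.
\end{definition}

The phantoms are the branches that do not contain the true parameter.

\paragraph{Boundary points.}
Let $V$ be a primitive of $f$ with respect to counterclockwise arc length. Label its local minima $a_i$ and local maxima $b_i$ in the counterclockwise order $a_1,b_1,\dots,a_n,b_n$, with indices modulo $n$. We call these points \emph{tips}. When they exist, $p_i(t)\in[a_i,b_i]$ and $q_j(t)\in[b_{j-1},a_j]$ are the points of these arcs where $V=t$. Away from the tips, $f(p_i(t))>0>f(q_j(t))$.

\paragraph{Admissible maps.}
A map $F=u+\ii v\in H^1(B)\cap C(\cB)$ is \emph{admissible} if $v=V$ on $\partial B$ and, for some $K$,
\begin{equation}\label{eq:qr}
|\nabla u|^2+|\nabla v|^2\le K\det DF\quad\text{a.e.}
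\end{equation}
Such a map is quasiregular and nonconstant. Hence it is open in $B$, it is a local homeomorphism off a discrete set, it has $\det DF>0$ a.e., and it satisfies the area formula \cite[Chapters 3 and 5]{AIM}. In particular, $v$ obeys the maximum principle.

Let $\perp$ denote rotation by $\pi/2$. The stream function $v_A$ is defined by $\nabla v_A=(A\nabla u_A)^\perp$ and $v_A=V$ on $\partial B$. The map $F_A=u_A+\ii v_A$ is admissible.

We say that $F$ \emph{fits} $y$ if $u(x_k)=y_k$ for all $k$. For fixed $y$, we write $F\sim F'$ if the two maps are joined by a path of admissible maps that fit $y$, continuous in $H^1(B)\cap C(\cB)$ and with a common constant in \eqref{eq:qr}.

\paragraph{Noncrossing partitions.}
Let $\NC_n$ be the set of noncrossing partitions of $\{1,\dots,n\}$, with $\alpha\le\beta$ if $\alpha$ refines $\beta$. We identify a partition with the permutation that sends each element to the cyclically next element of its block. Permutations are composed from right to left. Put $\gamma=(1\,2\cdots n)$ and $|\kappa|=n-\#\{\text{cycles of }\kappa\}$. Order all permutations by $\alpha\le\beta$ if $|\alpha|+|\alpha^{-1}\beta|=|\beta|$. By \cite{Biane}, $\NC_n$ is the interval $[\id,\gamma]$, and the two orders agree on it.

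A transposition satisfies $(i\,k)\le\kappa$ exactly when $i$ and $k$ lie in one cycle of $\kappa$. The triangle inequality for $|\cdot|$ then gives the following rule.
\begin{enumerate}
\item[(N)] If $\alpha\le\beta$ and $i\ne k$ lie in one cycle of $\alpha^{-1}\beta$, then $\alpha<\alpha\circ(i\,k)\le\beta$, and $\alpha\circ(i\,k)$ is obtained from $\alpha$ by merging the blocks of $i$ and $k$.
\end{enumerate}

\paragraph{Homogenization.}
We use three facts on $H$-convergence; see \cite[Chapters 1 and 2]{Allaire} and \cite{MS}.
\begin{enumerate}
\item[(H1)] It defines a compact metrizable topology on $\A_K$, weaker than that of $L^1$. It is local: the limit on an open set depends only on the sequence on that set.
\item[(H2)] If $A_j$ $H$-converges to $A$, then $u_{A_j}\rightharpoonup u_A$ in $H^1$ and $A_j\nabla u_{A_j}\rightharpoonup A\nabla u_A$ in $L^2$. Also, $e^\psi A_j$ $H$-converges to $e^\psi A$ for smooth $\psi$.
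\item[(H3)] Every $A\in\A_K$ is an $H$-limit of scalar conductivities in $\A_{K'}$, with $K'$ depending only on $K$. Every scalar conductivity with values in $[1,1+\rho]$ is an $H$-limit of two-phase conductivities $1+\rho\mathbf 1_D$.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{Partitions attached to the data}

The level curves of $v$ are the lines of current, and $u$ is strictly monotone along each of them. A comparison of two measured voltages can therefore forbid a line of current between two electrodes. The next definition records these restrictions.

\begin{definition}\label{def:poset}
The \emph{marked levels} $t_1<\dots<t_r$ are the values of $V$ at the electrodes and the tips. At a level $t$, put $Y_i^+=y(p_i(t))$ if $p_i(t)$ exists and is an electrode but not a tip, and $Y_i^+=+\infty$ otherwise. Define $Y_j^-$ from $q_j(t)$ in the same way, with default value $-\infty$. A partition $\pi\in\NC_n$ is \emph{allowed} at $t$ if
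\begin{enumerate}
\item[(A1)] $\pi(i)=i$ whenever $V(a_i)\ge t$, and $\pi(i)=i+1$ whenever $V(b_i)\le t$;
\item[(A2)] $Y_i^+>Y^-_{\pi(i)}$ for all $i$.
\end{enumerate}
The poset $\Po_y$ consists of the sequences $\bpi=(\pi_1\le\dots\le\pi_r)$ with $\pi_l$ allowed at $t_l$, ordered entry by entry. Its \emph{components} are those of the graph that joins comparable elements.
\end{definition}

\begin{definition}
Let $F$ be admissible. The partition $\pi_F(t)$ is generated by two rules: $i$ and $j$ share a block if $a_i$ and $a_j$ lie in one component of $\{x\in\cB:v(x)<t\}$, and $i$ and $i+1$ share a block if $V(b_i)=t$. We put $\bpi(F)=(\pi_F(t_l))_{l=1}^r$.
\end{definition}

\begin{lemma}\label{lem:inv}
Let $F$ be admissible.
\begin{enumerate}
\item[(a)] $\pi_F(t)$ is noncrossing, nondecreasing in $t$, and satisfies (A1).
\item[(b)] For fixed $t$, if $F'$ is admissible and $v'$ is uniformly close enough to $v$, then $\pi_{F'}(t)\ge\pi_F(t)$.
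\item[(c)] If $V(a_i)<t<V(b_i)$ and $\pi_F(t)$ sends $i$ to $j$, then $u(p_i(t))>u(q_j(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi^0$ be the partition given by the first rule alone. It is noncrossing, because disjoint paths in a disk cannot join interlaced boundary points. Merging the blocks of two adjacent indices preserves this property. The rest of (a) is immediate. For (b), a path in $\{v<t\}$ is compact, so it also lies in $\{v'<t\}$.

For (c), we first take $V(a_i)<t\le V(b_i)$ and $j=\pi^0(i)$. Then $q_j(t)$ exists, since $V(b_{j-1})<t$ would force $i=j-1$. Let $U$ be the component of $\{v<t\}$ that contains $a_i$. Join $a_i$ to $a_j$ by a cross-cut $\Lambda\subset U$, with $\Lambda=\{a_i\}$ if $j=i$. Let $D$ be the component of $\cB\setminus\Lambda$ that contains $b_i$. For $\max_\Lambda v<t'<t$, set
\[
\phi=\mathbf 1_D\Bigl(1-\frac{(t-v)\mathbf 1_U}{t-t'}\Bigr)_+ .
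\]
This function vanishes near $\Lambda$ and belongs to $H^1(B)$. No element of the block of $i$ lies between $i$ and $j$. So on $\partial B$ the function $\phi$ rises from $0$ to $1$ just before $p_i(t)$, falls to $0$ just after $q_j(t)$, and is otherwise locally constant. Green's formula $\int_{\partial B}u\,d\phi=\int_Bdu\wedge d\phi$ gives
\begin{equation}\label{eq:green}
\int_{t'}^t\bigl[u(p_i(s))-u(q_j(s))\bigr]ds=\int_{D\cap U\cap\{v>t'\}}\det DF.
\end{equation}
Dividing by $t-t'$ and letting $t'\uparrow t$ yields $u(p_i(t))\ge u(q_j(t))$.

If $t<V(b_i)$, the domain $D\cap B$ meets both $U$ and $\{v>t\}$. A discrete set cannot disconnect it, so $F$ is a local homeomorphism at some point of $\partial U\cap D\cap B$. The image of $D\cap U$ then contains an open rectangle with upper side at height $t$. The right side of \eqref{eq:green} is at least $c(t-t')$ for $t'$ near $t$, and the inequality is strict.

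Finally, apply the second rule one tip at a time. If $V(b_i)=t$ and $i,i+1$ are in different blocks, merging them replaces $i\mapsto j$, $k\mapsto i+1$ by $i\mapsto i+1$, $k\mapsto j$. Since $q_{i+1}(t)=b_i=p_i(t)$, we have $u(p_k(t))\ge u(b_i)\ge u(q_j(t))$. The first inequality is strict if $t<V(b_k)$. Thus the weak and strict inequalities both survive each merger.
\end{proof}

If $F$ fits $y$, the lemma shows that $\bpi(F)\in\Po_y$. We call the component of $\Po_y$ containing $\bpi(F)$ the \emph{label} of $F$. By (b), it is locally constant among the maps that fit $y$. In particular, equivalent maps have the same label.

\subsection{Return to isotropic conductivities}

This section shows that deformations of admissible maps can be realized inside $\Theta_y$. We begin with the regularity of the forward map, which rests on the perturbation argument of Meyers \cite{Meyers}.

\begin{lemma}\label{lem:forward}
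\begin{enumerate}
\item[(a)] The maps $F_A$, $A\in\A_K$, are equicontinuous on $\cB$. If $A_j$ $H$-converges to $A$ in $\A_K$, then $F_{A_j}\to F_A$ uniformly.
\item[(b)] The map $\psi\mapsto\G(e^\psi A)$ is smooth on $L^\infty(B)$. Its first two derivatives are bounded on bounded sets, uniformly in $A\in\A_K$. Moreover, $\|D\G(\theta)\|\le Ce^{C\|\theta\|_\infty}$.
\item[(c)] Its derivative at $\psi=0$ maps $C^\infty(\cB)$ onto $\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the orthogonal projection of $L^2(B;\R^2)$ onto gradients. It is bounded on $L^4$, so by interpolation its norm on $L^p$ is at most $1+C(p-2)$ for $2\le p\le4$. Equation \eqref{eq:pde} reads $T\nabla u_A=\nabla u_I$, where $u_I$ is smooth and
\[
T=\Gamma A=K\bigl(I-\Gamma(I-A/K)\bigr)
\]
acts on gradients. We have $|I-A/K|\le1-K^{-2}$. For $p=2+cK^{-2}$ with $c$ small, a Neumann series therefore gives $\|T^{-1}\|_{L^p\to L^p}\le2K$. Morrey's inequality and (H2) prove (a). Statement (b) follows by differentiating $T^{-1}$, since the embedding $W^{1,p}\subset C(\cB)$ has norm at most $C/(p-2)$ and all bounds are polynomial in $K$.

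For (c), write $u=u_A$. The derivative of $\nabla u$ in the direction $\psi$ is $-T^{-1}\Gamma(\psi A\nabla u)$. Let $z\in\R^m$ be orthogonal to the image of $C^\infty(\cB)$. Define
\[
\ell(\nabla\phi)=\sum_kz_k\Bigl(\phi(x_k)-\frac1{2\pi}\int_{\partial B}\phi\Bigr),\qquad\phi\in W^{1,p}(B),
\]
and let $W\in L^{p'}(B;\R^2)$ represent the functional $\ell T^{-1}\Gamma$. Then $\ell(\nabla\phi)=\int W\cdot A\nabla\phi$, and the assumption on $z$ says that $W\cdot A\nabla u=0$ a.e.

Choose smooth $h_\varepsilon:\R\to[0,1]$, equal to $1$ at the values $u(x_k)$ and supported within $\varepsilon$ of them. For smooth $\zeta$,
\[
\ell\bigl(\nabla(h_\varepsilon(u)\zeta)\bigr)=\int_Bh_\varepsilon(u)\,W\cdot A\nabla\zeta\longrightarrow0\qquad(\varepsilon\to0),
\]
because $\nabla u\ne0$ a.e.\ and so the level sets of $u$ are null. Hence $|\sum_kz_k\zeta(x_k)|\le C\|\zeta\|_{L^1(\partial B)}$ for all smooth $\zeta$, which forces $z=0$.
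\end{proof}

\begin{lemma}\label{lem:iso}
\begin{enumerate}
\item[(a)] Every branch contains a smooth function.
\item[(b)] If $\theta_0,\theta_1\in\Theta_y$ are smooth and $F_{\theta_0}\sim F_{\theta_1}$, they lie in the same branch.
\item[(c)] If $F=u+\ii v$ is admissible and fits $y$, there are $\theta\in\Theta_y$ with $v_\theta$ arbitrarily close to $v$ in the uniform norm.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:forward}(c) and the implicit function theorem, each point of $\Theta_y$ has a neighborhood that retracts continuously into $\Theta_y$ by adding linear combinations of $m$ fixed smooth functions. Applying this retraction to a short segment that ends at a smooth function proves (a).

Let $F_s=u_s+\ii v_s$, $0\le s\le1$, be the path in (b), or the constant path in (c). We proceed in three steps.

\emph{Step 1: matrix conductivities.} Choose a smooth function $h$ that vanishes at the marked levels and has $\int_{\partial B}h(V)=1$. Replace $u_s$ by $u_s-h(v_s)\int_{\partial B}u_s$. This gives mean zero on $\partial B$. It preserves the Jacobian, the electrode values, a uniform bound \eqref{eq:qr}, and the endpoints in (b). Put $E=\nabla u_s$, define $J$ by $J^\perp=\nabla v_s$, and set
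\begin{equation}\label{eq:A}
A_s=\frac{J\otimes J}{E\cdot J}+\frac{E\cdot J}{|E|^2}\Bigl(I-\frac{E\otimes E}{|E|^2}\Bigr).
\end{equation}
If $J=aE+bE^\perp$, then \eqref{eq:qr} says $1+a^2+b^2\le Ka$, and $A_s$ has matrix $\left(\begin{smallmatrix}a&b\\b&a+b^2/a\end{smallmatrix}\right)$ in the basis $E,E^\perp$. So the $A_s$ are uniformly elliptic, $A_sE=J$, and $A_s=aI$ where $b=0$. Consequently $F_{A_s}=F_s$ and $\G(A_s)=y$, and the endpoints in (b) are $e^{\theta_0}I$ and $e^{\theta_1}I$. By dominated convergence, $s\mapsto A_s$ is continuous in $L^1$.

\emph{Step 2: isotropic approximation.} Take a fine partition $0=s_0<s_1<\dots$ of $[0,1]$. By (H3), choose scalar $\lambda_i$ that are $H$-close to $A_{s_i}$, keeping the endpoints in (b). As $s$ runs through $[s_i,s_{i+1}]$, sweep a vertical line across $B$. Use $\lambda_{i+1}$ behind the line and $\lambda_i$ ahead of it. This is an $L^1$-continuous path of scalar conductivities.

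By locality and compactness in $s$, if the $\lambda_i$ are chosen close enough, this path is uniformly $H$-close to the one patched in the same way from the $A_{s_i}$. The latter is uniformly $L^1$-close to $A_s$ when the partition is fine. Now extend the logarithms across $\partial B$ by reflection and mollify. In (b), restore the endpoints by a correction affine in $s$, which is uniformly small. We obtain continuous paths $s\mapsto\theta_{s,j}\in C^\infty(\cB)$, bounded in $L^\infty$ uniformly in $j$, such that $e^{\theta_{s,j}}I$ $H$-converges to $A_s$ uniformly in $s$.

\emph{Step 3: exact data.} By Lemma~\ref{lem:forward}(a,b), the derivative of $\psi\mapsto\G(e^\psi A_s)$ in a fixed smooth direction is continuous in $s$. By (c) of that lemma and compactness, there is a finite family $\psi$ of smooth functions such that $\Phi_s(z)=\G(e^{z\cdot\psi}A_s)$ has surjective derivative at $0$ for every $s$. Let $R_s$ be a right inverse that is continuous in $s$.

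By (H2) and the uniform $C^2$ bounds, $\Phi_{s,j}(z)=\G(\theta_{s,j}+z\cdot\psi)$ converges to $\Phi_s$ in $C^1$ on the unit ball, uniformly in $s$. For large $j$, the map $w\mapsto w+y-\Phi_{s,j}(R_sw)$ is thus a contraction of a small ball about $0\in\R^m$. Its fixed point $w_{s,j}$ is continuous in $s$, tends to zero with $j$, and vanishes at the endpoints in (b). The path $\theta_{s,j}+(R_sw_{s,j})\cdot\psi$ lies in $\Theta_y$. This proves (b), and Lemma~\ref{lem:forward}(a) gives (c).
\end{proof}

\subsection{Deformation and construction of admissible maps}

\begin{definition}
An admissible map is \emph{regular} if it is smooth on $\cB$, its Jacobian vanishes only at finitely many interior points, called critical points, and $(u|_{\partial B})'f'>0$ at every tip. A regular map is \emph{generic} if no critical point lies on a marked level of $v$.
\end{definition}

At a tip, $\det DF=-(u|_{\partial B})'\,\partial_\nu v$. The last condition therefore makes each tip a strict local extremum of $v$ on $\cB$.

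\begin{lemma}\label{lem:generic}
If $\theta\in\Theta_y$ is smooth, then $F_\theta$ is equivalent to a generic map.
\end{lemma}

\begin{proof}
The map $F=F_\theta$ is smooth, and its interior critical points are isolated \cite{HW}. Only tips can be boundary critical points. We make three local changes, each in a small neighborhood of one point that contains no other tip or electrode.

First, suppose $DF(b)=0$ at a tip $b$. Take a smooth solution $F_1=u_1+\ii v_1$ of $\nabla v_1=(e^\theta\nabla u_1)^\perp$ with $v_1>0$ in $B$, $v_1=0$ on $\partial B$ near $b$, and $u_1(b)=0$. Hopf's lemma gives $DF_1(b)\ne0$. Choose a small circle about $b$ that misses the critical points, and a cutoff $\chi$ that passes from $1$ to $0$ in a thin neighborhood of it. For small $s$, the maps $F+s\chi F_1$ solve the same system where $\chi$ is locally constant, and have positive Jacobian elsewhere. This removes the critical point at $b$.

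Second, suppose the sign condition fails at a tip $b$. Changing $F$ to $-F$ if needed and translating, assume that $b$ is a maximum, $F(b)=0$ and $(u|_{\partial B})'(b)>0$. Take a positively oriented boundary coordinate $x$ with $V=-x^2$, and an increasing diffeomorphism $h$ of $\R$ with $h(u)=x$ on $\partial B$ near $b$. The equation $h(u)+\ii v=z-\ii z^2$ defines a smooth chart $z$ near $b$, with values in $\{\operatorname{Im}z\ge0\}$. It suffices to deform $z-\ii z^2$ in a small half-disk $|z|\le d$. We use the maps
\[
z\longmapsto\omega(|z|)z-\ii z^2,
\]
where $\omega$ is real and equals $1$ near $d$. They fix $0$ and have imaginary part $-x^2$ on the real axis. With $\zeta=\omega-2\ii z$, their Jacobian is $|\zeta|^2+|z|\omega'\operatorname{Re}\zeta$, and their derivative is bounded by $C(|\zeta|+|z||\omega'|)$. If $\omega\ge0$ and $\omega'\ge0$, then $\operatorname{Re}\zeta\ge0$ and $|\zeta|\ge2|z|$, so \eqref{eq:qr} holds with a constant depending on $\sup\omega'$.

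We may thus move $\omega$ linearly from $1$ to a smooth nondecreasing function that vanishes on $[0,d/2]$. Then subtract $s\chi$ from $\omega$, where $s>0$ is small, $\chi=1$ on $[0,d/8]$ and $\chi=0$ beyond $d/4$. The map is now $-sz-\ii z^2$ near $0$, and its Jacobian stays positive where $\chi$ varies. It has the required sign at the tip and one new interior critical point.

Third, at each critical point on a marked level, add $\ii s\chi$ to $F$, where $\chi$ is a cutoff equal to $1$ near that point and $s$ is small.
\end{proof}

We next put the boundary voltage in a standard form $g_\eta\in C^\infty(\partial B)$. Fix $M>\max_k|y_k|$, and let $\eta$ be so small that the intervals $I_l=[t_l-\eta,t_l+\eta]$ are disjoint. Each component of $V^{-1}(I_l)$ is an arc with exactly one point of level $t_l$. We distinguish two kinds of arcs.
\begin{itemize}
\item If that point is an electrode $x_k$ and not a tip, put $g_\eta=\chi_l(V)y_k+(1-\chi_l(V))M\operatorname{sign}f$ on the arc. Here $0\le\chi_l\le1$ is supported in the interior of $I_l$ and $\chi_l(t_l)=1$.
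\item If it is a tip, let $g_\eta$ be monotone on the arc and equal to $M\operatorname{sign}f$ near its ends. We require a nonzero derivative at the tip, and the value $y_k$ there if the tip is an electrode $x_k$.
\end{itemize}
Everywhere else put $g_\eta=M\operatorname{sign}f$. Then $g_\eta(x_k)=y_k$ for all $k$, and $g_\eta'f'>0$ at the tips.

\begin{lemma}\label{lem:voltage}
Let $F=u+\ii v$ be regular. Assume that $y(p)>y(q)$ whenever two electrodes with $f(p)>0>f(q)$ lie in one component of a level set of $v$. Then, for all small $\eta$, there is a regular map $\tilde F=\tilde u+\ii v$ with the same critical points and with $\tilde u=g_\eta$ on $\partial B$. If $F$ fits $y$, then $F\sim\tilde F$.
\end{lemma}

\begin{proof}
By the maximum principle, every component of a level set meets $\partial B$, so each level set has finitely many components. Each tip is a component by itself. For small $\eta$, the set $v^{-1}(I_l)$ lies in disjoint neighborhoods of the components of $\{v=t_l\}$. The hypothesis and the definition of $g=g_\eta$ therefore give, at every level,
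\begin{equation}\label{eq:sep}
g(p)>g(q)\quad\text{if $p,q\in\partial B$ lie in one component and }f(p)>0>f(q).
\end{equation}

Fix a level $t$. On a thin band $\{|v-t|<\eta_t\}$ we construct a smooth $u_t$ with boundary values $g$ and
\begin{equation}\label{eq:two}
\det(\nabla u_t,\nabla v)\ge c\det DF,\qquad|\nabla u_t|\le C|DF|,\qquad c>0.
\end{equation}
We can treat each component of $\{v=t\}$ separately. Near a tip, take $u_t=h(u)$, where $h=g\circ(u|_{\partial B})^{-1}$ has positive derivative.

For any other component, \eqref{eq:sep} provides $c_0\in\R$ and $\varepsilon>0$ such that $g-c_0-\varepsilon u$ has the sign of $f$ at each of its boundary points $x$. Near such an $x$, the pair $(u,v)$ is a chart. Along level curves, $u$ increases toward $\partial B$ if $f(x)>0$ and decreases if $f(x)<0$. Write $g-c_0-\varepsilon u=h_x(v)$ on $\partial B$ near $x$. Let $\chi_x$ be a monotone cutoff such that $\chi_x(u)$ equals $1$ near $x$ and vanishes a short distance into the domain. Set
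\[
u_t=c_0+\varepsilon u+\sum_xh_x(v)\chi_x(u),
\]
where each summand is extended by zero to the part of the band outside its chart. Since $h_x\chi_x'\ge0$, we get \eqref{eq:two}.

Finally, choose a finite partition of unity $(\omega_t)$ on the range of $v$, subordinate to the intervals $(t-\eta_t,t+\eta_t)$. Put $\tilde u=\sum_t\omega_t(v)u_t$. The gradient of $\omega_t(v)$ is parallel to $\nabla v$, so $\tilde u$ satisfies \eqref{eq:two}. The same holds uniformly on the segment from $u$ to $\tilde u$, which proves the last claim.
\end{proof}

The following proof uses Alexander's coning trick \cite{Alexander} twice.

\begin{lemma}\label{lem:same}
If $F$ and $F'$ are generic, fit $y$, and satisfy $\bpi(F)=\bpi(F')=(\pi_l)$, then $F\sim F'$.
\end{lemma}

\begin{proof}
Take $\eta$ so small that no $I_l$ contains a critical value of $v$ or $v'$. Apart from isolated tips, $\{v=t_l\}$ consists of disjoint arcs transversal to $\partial B$. Following the boundary of a component of $\{v<t_l\}$ shows that the arc from $p_i(t_l)$ ends at $q_{\pi_l(i)}(t_l)$. Hence $v^{-1}(I_l)$ consists of a strip of level arcs around each of these arcs, and a cap of level arcs at each tip of level $t_l$. The endpoints are paired in the same way for $v'$. By Lemma~\ref{lem:inv}(c) and Lemma~\ref{lem:voltage}, we may assume that $u=u'=g_\eta$ on $\partial B$.

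Cut $\cB$ along the level arcs of $v$ at the levels $t_l\pm\eta$, and do the same for $v'$. The two systems of arcs have the same endpoints, so their pieces correspond. Each piece is a piecewise smooth Jordan domain without cusps, hence bi-Lipschitz equivalent to a disk.

On corresponding strips or caps, $F$ and $F'$ are diffeomorphisms onto the same region. Indeed, their real parts are strictly monotone along level arcs and agree at the ends. Define $\Psi=(F')^{-1}\circ F$ there, and let $\Psi$ be the identity on $\partial B$. On the boundary of each remaining piece $W$, this is a bi-Lipschitz map onto the boundary of the corresponding piece. Extend it radially in disk coordinates. Then $\Psi$ is a bi-Lipschitz homeomorphism of $\cB$ that fixes $\partial B$ pointwise. The maps equal to $s\Psi(x/s)$ for $|x|\le s$ and to $x$ otherwise join $\Psi$ to the identity with uniform bi-Lipschitz bounds. Thus $F'\sim F'\circ\Psi$.

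Now $F$ and $F'\circ\Psi$ differ only in the interiors of the remaining pieces. Let such a piece $W$ lie between the levels $t_l+\eta$ and $t_{l+1}-\eta$. On $\partial W\cap\partial B$ we have $u=M\operatorname{sign}f$. Therefore $F|_{\partial W}$ travels one or more times around the rectangle $[-M,M]\times[t_l+\eta,t_{l+1}-\eta]$, counterclockwise and with speed bounded above and below.

Identify $W$ with $\cB$ by an orientation-preserving bi-Lipschitz map, and put the center of the rectangle at $0$. The cone $z\mapsto|z|F(z/|z|)$ is Lipschitz and has Jacobian bounded below. The maps equal to $sF(z/s)$ for $|z|\le s$ and to the cone otherwise deform $F|_W$ into the cone, with fixed boundary values and a uniform bound \eqref{eq:qr}. The same construction deforms $F'\circ\Psi$ into the same cone.
\end{proof}

The last lemma is the classical construction of a branched covering from its monodromy.

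\begin{lemma}\label{lem:build}
Let $\id=\alpha_0<\dots<\alpha_{n-1}=\gamma$ be a maximal chain in $\NC_n$, and let $s_1<\dots<s_{n-1}$. Put $\alpha(t)=\alpha_k$ with $k=\#\{j:s_j<t\}$. Assume, for every $i$, that $\alpha(t)$ fixes $i$ for $t$ near $V(a_i)$ and sends $i$ to $i+1$ for $t$ near $V(b_i)$. Then there is a regular map with $\pi_F(t)=\alpha(t)$ for all $t$, whose critical points are one nondegenerate saddle of $v$ on each level $s_k$.
\end{lemma}

\begin{proof}
The transpositions $\tau_k=\alpha_{k-1}^{-1}\alpha_k$ satisfy $\tau_1\cdots\tau_{n-1}=\gamma$. Take $n$ copies of a large disk $\{|w|\le L\}$. For each $k$, slit the two copies exchanged by $\tau_k$ vertically upward from $k+\ii s_k$, and glue them crosswise. This gives a bordered Riemann surface on which $w$ is holomorphic with $n-1$ simple critical points.

A counterclockwise turn along the boundary from $-\ii L$ meets the slits in decreasing order of $k$, and so leads from sheet $i$ to sheet $i+1$. The surface is connected, has one boundary circle and has Euler characteristic $1$. It is therefore a disk. Below level $t$, its sheets are joined by exactly those $\tau_k$ with $s_k<t$. So $\{\operatorname{Im}w<t\}$ partitions the $n$ lowest points according to $\alpha(t)$.

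It remains to correct the extreme heights. Let $\eta$ be small. By hypothesis, a level arc at height $V(a_i)+\eta$ cuts off the $i$th lowest point and no other extremum. Likewise, a level arc at height $V(b_i)-\eta$ cuts off the $i$th highest point. These $2n$ caps are disjoint, and by the argument principle $w$ is a diffeomorphism on each. On each cap, compose $\operatorname{Im}w$ with an increasing diffeomorphism that is the identity near the cutting level and sends $-L$ to $V(a_i)$, or $L$ to $V(b_i)$. This changes neither the critical points nor the partitions.

The new boundary function is a Morse function with the same cyclic sequence of critical values as $V$. An orientation-preserving diffeomorphism of the boundary circles thus carries it to $V$. Extend this diffeomorphism to the disks and pull back the map.
\end{proof}

\subsection{Classification of the branches}

\begin{lemma}\label{lem:moves}
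If $\bpi\le\bpi'$ in $\Po_y$, one can pass from $\bpi$ to $\bpi'$ inside $\Po_y$ by steps that merge two blocks in a single entry.
\end{lemma}

\begin{proof}
Let $l$ be the last index with $\pi_l\ne\pi_l'$, and put $\kappa=\pi_l^{-1}\pi_l'$. In a nontrivial cycle of $\kappa$, choose $i$ with $Y_i^+$ least, and let $k=\kappa(i)$. By (N), $\beta=\pi_l\circ(i\,k)$ satisfies $\pi_l<\beta\le\pi_l'$. It inherits (A1) from these two bounds. It differs from $\pi_l$ only in $\beta(i)=\pi_l'(i)$ and $\beta(k)=\pi_l(i)$. Since $Y_i^+>Y^-_{\pi_l'(i)}$ and $Y_k^+\ge Y_i^+>Y^-_{\pi_l(i)}$, it satisfies (A2). By the choice of $l$, replacing $\pi_l$ by $\beta$ keeps the sequence nondecreasing. Now iterate.
\end{proof}

\begin{theorem}\label{thm:class}
For every $y\in\R^m$, the map $\theta\mapsto\bpi(F_\theta)$ induces a bijection from the branches of $\Theta_y$ onto the components of $\Po_y$. In particular, $y$ is attainable if and only if $\Po_y$ is nonempty.
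\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:inv} and \ref{lem:forward}(a), the label is constant on each branch.

\emph{Surjectivity.} Given $\bpi\in\Po_y$, refine it to a maximal chain in $\NC_n$. Choose the $s_k$ off the marked levels so that $\alpha(t_l)=\pi_l$ for all $l$. Condition (A1) is then the hypothesis of Lemma~\ref{lem:build}, which gives a generic map $F$ with $\bpi(F)=\bpi$. Condition (A2) is the hypothesis of Lemma~\ref{lem:voltage}, so we may arrange that $F$ fits $y$. Lemmas~\ref{lem:iso}(c) and \ref{lem:inv}(b) give $\theta\in\Theta_y$ with $\bpi(F_\theta)\ge\bpi$.

\emph{Injectivity.} Suppose that $\bpi,\bpi'\in\Po_y$ differ by one merger, $\pi_l'=\pi_l\circ(i\,k)$. Apply Lemma~\ref{lem:build} to a common refinement, placing this merger exactly at $t_l$ and all others off the marked levels. The component of $\{v=t_l\}$ through the saddle is a cross. Every other level arc persists on both sides of $t_l$, so the four ends of the cross are the points whose pairing changes:
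\[
p_i(t_l),\quad p_k(t_l),\quad q_{\pi_l(i)}(t_l),\quad q_{\pi_l(k)}(t_l).
\]
Each of the four pairs $(p,q)$ among them occurs in $\pi_l$ or in $\pi_l'$. Both partitions satisfy (A2), so Lemma~\ref{lem:voltage} applies, and we may assume that $F$ fits $y$.

Let $\chi\ge0$ be a cutoff equal to $1$ near the saddle. For small $s>0$, the maps $F+\ii s\chi$ and $F-\ii s\chi$ are generic and equivalent. In the first, the two lower sectors of the saddle stay apart below $t_l$. In the second, they are joined. Their sequences are therefore $\bpi$ and $\bpi'$.

By Lemmas~\ref{lem:same} and \ref{lem:moves}, it follows that any two generic maps that fit $y$ and have the same label are equivalent. Now take two branches with the same label. They contain smooth functions $\theta_0,\theta_1$ by Lemma~\ref{lem:iso}(a). Lemma~\ref{lem:generic} gives $F_{\theta_0}\sim F_{\theta_1}$, and Lemma~\ref{lem:iso}(b) shows that the branches coincide.
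\end{proof}

\begin{corollary}\label{cor:stagger}
Suppose that $V$ never takes the same value at two electrodes where $f$ has opposite signs. Then every $y\in\R^m$ has exactly one branch.
\end{corollary}

\begin{proof}
Condition (A2) is void, so $\Po_y$ does not depend on $y$. The label is then locally constant on the connected space $\Theta$. By Theorem~\ref{thm:class}, $\Po_y$ has exactly one component.
\end{proof}

\subsection{The number of branches}

For a permutation $\kappa$ with cycle lengths $d_1,d_2,\dots$, put $\mathrm w(\kappa)=\prod_j\Cat_{d_j-1}$. If $i$ lies in a cycle of length $d\ge2$ and $k=\kappa^a(i)$ with $0<a<d$, then $(i\,k)\kappa$ splits this cycle into cycles of lengths $a$ and $d-a$. The recurrence $\Cat_{d-1}=\sum_{a=1}^{d-1}\Cat_{a-1}\Cat_{d-a-1}$ therefore gives
\begin{equation}\label{eq:segner}
\sum_k\mathrm w\bigl((i\,k)\kappa\bigr)=\mathrm w(\kappa),
\end{equation}
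where $k$ runs over the other elements of the cycle of $i$.

\begin{theorem}\label{thm:cat}
If $f$ has $2n$ zeros, all simple, then for any electrodes and any $y$ the set $\Theta_y$ has at most $\Cat_{n-1}$ branches. In particular, it is connected or empty when $n\le2$.
\end{theorem}

\begin{proof}
Conditions (A1) and (A2) say that $(i,\pi_l(i))\notin E_l$ for all $i$, where $E_l$ is some set of pairs. We prove a more general statement. For $\alpha\in\NC_n$ and any finite list of sets $E_l$, the poset of sequences $\alpha\le\pi_1\le\dots\le\pi_r$ in $\NC_n$ that avoid the $E_l$ has at most $\mathrm w(\kappa)$ components, where $\kappa=\alpha^{-1}\gamma$. We use induction on $|\kappa|$.

If $\alpha$ avoids every $E_l$, the constant sequence is a least element, and there is one component. Otherwise, let $l$ be the first index such that $(i,\alpha(i))\in E_l$ for some $i$, and fix this $i$. Every element of the poset is comparable to the element obtained by replacing $\pi_1,\dots,\pi_{l-1}$ with $\alpha$. Moreover, $k=\alpha^{-1}\pi_l(i)$ differs from $i$. Since $(i\,k)\le\alpha^{-1}\pi_l\le\kappa$, the index $k$ lies in the cycle of $i$ in $\kappa$. In particular, the poset is empty if $\kappa$ fixes $i$, which also settles the base case.

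By (N), $\alpha\circ(i\,k)\le\pi_l$. So the tail $(\pi_l,\dots,\pi_r)$ belongs to the poset defined by $\alpha\circ(i\,k)$ and $E_l,\dots,E_r$. By induction, that poset has at most $\mathrm w((i\,k)\kappa)$ components. Prefixing copies of $\alpha$ maps it into the original poset and preserves order, and the images meet every component. Summing over $k$ and using \eqref{eq:segner} completes the induction.

The theorem follows from the case $\alpha=\id$ and Theorem~\ref{thm:class}.
\end{proof}

\subsection{Modes of the posterior distribution}

Let $\mu$ be a Gaussian prior with full support in $\Theta$ and Cameron--Martin space $\mathcal H$. Given the observation $y+\sigma\xi$, the posterior and its Dirichlet form are
\[
d\mu_\sigma=\frac1{Z_\sigma}\exp\Bigl(-\frac{|y+\sigma\xi-\G(\theta)|^2}{2\sigma^2}\Bigr)d\mu,\qquad
\E_\sigma(\phi)=\int\|\nabla_{\mathcal H}\phi\|_{\mathcal H}^2\,d\mu_\sigma .
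\]
This is the form of the Langevin diffusion preconditioned by the prior covariance. By a \emph{test function} we mean a $C^1$ map $\phi:\Theta\to[-1,1]$ that is Lipschitz on bounded sets.

\begin{theorem}\label{thm:post}
For $\mu$-almost every true parameter $\theta^\dagger$, the following holds with $y=\G(\theta^\dagger)$ and every $\xi\in\R^m$. Let $N\le\Cat_{n-1}$ be the number of components of $\Po_y$. For small $\delta>0$, the set $\{|\G-y|<\delta\}$ has exactly $N$ connected components $U_1,\dots,U_N$, and:
\begin{enumerate}
\item[(a)] As $\sigma\to0$, the masses $\mu_\sigma(U_j)$ converge to positive numbers with sum $1$.
\item[(b)] There are $c>0$ and test functions $\phi_j$ such that, for small $\sigma$,
\[
\|\phi_j-\mathbf 1_{U_j}\|_{L^2(\mu_\sigma)}^2+\E_\sigma(\phi_j)\le e^{-c/\sigma^2}.
\]
\item[(c)] For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for small $\sigma$ and all test functions $\phi$,
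\[
\sum_{j=1}^N\min_{c_j\in\R}\int_{U_j}(\phi-c_j)^2d\mu_\sigma\le C_\varepsilon\E_\sigma(\phi)+\varepsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Charts.} The covariance operator $Q:\Theta^*\to\Theta$ has dense range. Given $\theta_0$, Lemma~\ref{lem:forward}(c) lets us choose $\ell_1,\dots,\ell_m\in\Theta^*$ such that the $h_i=Q\ell_i$ are orthonormal in $\mathcal H$ and $D\G(\theta_0)$ is invertible on their span. Write $\theta=\sum_i\ell_i(\theta)h_i+\theta'$. The coordinates $\ell_i(\theta)$ are independent of $\theta'$, whose law $\mu'$ is Gaussian.

By the inverse function theorem, $\Phi(\theta)=(\G(\theta),\theta')$ maps an arbitrarily small neighborhood $X$ of $\theta_0$ diffeomorphically onto a product $O\times O'$ of open balls, with $D\Phi$ and $D\Phi^{-1}$ bounded. We call $X$ a box. The image of $\mu|_X$ under $\Phi$ has density bounded above and below with respect to $dy\otimes\mu'$ on $O\times O'$. Countably many boxes $X_1,X_2,\dots$ cover $\Theta$. In particular, for each Borel set $S$, the image of $\mu|_S$ under $\G$ has a Lebesgue density $P_S$.

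\emph{Choice of $y$.} Almost surely, $y$ has distinct coordinates, lies on none of the spheres $\partial O$ of the boxes $X_k$, and satisfies $0<P_\Theta(y)<\infty$. Almost surely, it is also a Lebesgue point of $P_\Theta$ and of $P_S$ for all finite unions $S$ of the $X_k$, and $P_{X_1\cup\dots\cup X_k}(y)\to P_\Theta(y)$. Fix such a $y$. Gaussian convolutions converge at Lebesgue points, also with the shift $\sigma\xi$. Hence, for these $S$,
\begin{equation}\label{eq:leb}
(2\pi\sigma^2)^{-m/2}Z_\sigma\to P_\Theta(y),\qquad\mu_\sigma(S)\to P_S(y)/P_\Theta(y).
\end{equation}
An open set that meets $\Theta_y$ contains a box with $y\in O$. The lower density bound then gives
\begin{equation}\label{eq:pos}
\liminf_{\sigma\to0}\mu_\sigma(S)>0\quad\text{for every open $S$ that meets }\Theta_y .
\end{equation}

\emph{The components.} Choose $\delta$ so that all points within $\delta$ of $y$ have their coordinates in the same order. They all define the same poset. Let $U_j$ be the part of $\{|\G-y|<\delta\}$ with the $j$th label. It is open by Lemma~\ref{lem:inv}(b). The map $\G$ is open, and by Theorem~\ref{thm:class} it sends $U_j$ onto the ball with connected fibers. So $U_j$ is connected.

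\emph{Proof of (b).} Let $\chi:\R^m\to[0,1]$ be smooth, compactly supported in that ball, and equal to $1$ within $\delta/2$ of $y$. Put $\phi_j=\chi(\G)\mathbf 1_{U_j}$. Both terms in (b) are bounded by a constant times
\[
\int_{|\G-y|\ge\delta/2}\bigl(1+\|D\G\|^2\bigr)d\mu_\sigma\le C\sigma^{-m}\exp\Bigl(-\frac{(\delta/2-\sigma|\xi|)^2}{2\sigma^2}\Bigr).
\]
Here we used \eqref{eq:leb}, Lemma~\ref{lem:forward}(b) and Fernique's theorem. The same bound shows that $\mu_\sigma(\bigcup_jU_j)\to1$.

\emph{Proof of (a).} Boxes with $y\notin\overline O$ have vanishing mass. If $y\in O$, the set $X\cap\{|\G-y|<\delta\}$ is connected and so lies in a single $U_j$. Given $\varepsilon$, \eqref{eq:leb} therefore provides finite unions $S_j$ of boxes $X_k$ meeting the $j$th branch such that $\mu_\sigma(S_j\triangle U_j)<\varepsilon$ for small $\sigma$. Since $\mu_\sigma(S_j)$ converges and $\varepsilon$ is arbitrary, $\mu_\sigma(U_j)$ converges. Its limit is positive by \eqref{eq:pos}.

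\emph{Proof of (c).} Let $X$ be a box with $y\in O$. The image of $\mu_\sigma(\cdot\mid X)$ under $\Phi$ is comparable, uniformly in $\sigma$, to $N(y+\sigma\xi,\sigma^2I)\otimes\mu'$ conditioned on $O\times O'$. A Gaussian measure conditioned on an open convex set satisfies the Poincar\'e inequality with constant $1$ in its Cameron--Martin norm \cite{BL,FU}. Identifying $\R^m$ with the span of the $h_i$, the operator $D\Phi^{-1}-I$ takes values in that span, so $D\Phi^{-1}$ is uniformly bounded on $\mathcal H$. For $\sigma\le1$ we obtain
\[
\int_X(\phi-\phi_X)^2d\mu_\sigma\le C_X\E_\sigma(\phi),
\]
where $\phi_X$ is the $\mu_\sigma$-mean of $\phi$ on $X$.

If two boxes overlap at a point of $\Theta_y$, this inequality and \eqref{eq:pos} show that their means differ by at most $C\E_\sigma(\phi)^{1/2}$. The $j$th branch is connected, so any two boxes of $S_j$ are linked by a finite chain of such overlaps. Thus $\int_{S_j}(\phi-c_j)^2d\mu_\sigma\le C_\varepsilon\E_\sigma(\phi)$ for some $c_j\in[-1,1]$. The rest of $U_j$ contributes at most $4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(4N)$ proves (c).
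\end{proof}

If $N\ge2$, then (a) and (b) show that the spectral gap of $\E_\sigma$ is at most $Ce^{-c/\sigma^2}$. Statement (c) is a weak Poincar\'e inequality in the sense of \cite{RW} on each $U_j$, uniform in the noise. It says that no further bottleneck between sets of appreciable mass develops as $\sigma\to0$. In this sense the posterior has exactly $N$ metastable modes.

\subsection{Algorithm implementation}

The proof of Theorem~\ref{thm:cat} is constructive. Started from $(\id,1)$, Algorithm~\ref{alg:list} returns at most $\Cat_{n-1}$ elements of $\Po_y$, with at least one in every component. The recursion has depth at most $r+n$. It compares voltages and never evaluates the forward map.

\begin{algorithm}[ht]
\caption{$\textsc{Patterns}(\alpha,l)$}\label{alg:list}
\begin{algorithmic}
\IF{$l>r$}
\STATE Output $(\pi_1,\dots,\pi_r)$
\ELSIF{$\alpha$ is allowed at $t_l$}
\STATE Set $\pi_l=\alpha$ and call $\textsc{Patterns}(\alpha,l+1)$
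\ELSE
\STATE Choose $i$ at which $\alpha$ violates (A1) or (A2)
\FOR{$k\ne i$ in the cycle of $i$ in $\alpha^{-1}\gamma$}
\STATE Call $\textsc{Patterns}(\alpha\circ(i\,k),l)$
\ENDFOR
\ENDIF
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:examples}

In this section $f=\cos n\varphi$ and $V=n^{-1}\sin n\varphi$, where $\varphi$ is the polar angle. Condition (A1) forces $\id$ at the level $-1/n$ and $\gamma$ at $1/n$, and it is void in between.

\subsection{A phantom from four electrodes}

Let $n=3$ and $-\frac13<t<t'<\frac13$. Place electrodes at $p_1(t)$, $q_1(t)$, $p_2(t')$ and $q_3(t')$, and suppose that
\[
y(p_1(t))<y(q_1(t)),\qquad y(p_2(t'))<y(q_3(t')).
\]
The partitions allowed at $t$ are $12|3$, $13|2$ and $123$. Those allowed at $t'$ are $1|2|3$, $12|3$ and $13|2$. A nondecreasing sequence must take the same value, $12|3$ or $13|2$, at both levels. So these data are attainable and have exactly two branches.

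\subsection{Data with the largest number of phantoms}

\begin{theorem}\label{thm:sharp}
Let $f=\cos n\varphi$ with $n\ge3$. Suppose that the electrodes include all $2n$ points of each of $2n-4$ levels of $V$ in $(-1/n,1/n)$. This holds for $x_k=e^{2\pi\ii k/m}$ if $m$ is a multiple of $2n$ and $m\ge2n(2n-3)$. Then $\Theta_y$ has exactly $\Cat_{n-1}$ branches for all $y$ in a nonempty open set. Under any prior of full support, $\G(\theta^\dagger)$ lies in this set with positive probability.
\end{theorem}

\begin{proof}
Call the levels $s_1<s_1'<\dots<s_{n-2}<s_{n-2}'$, and prescribe the data as follows:
\begin{align*}
\text{at }s_l:&\quad Y_j^-=-2j,&Y_i^+&=-2i-1\ \ (i\le l),&Y_i^+&=0\ \ (i>l);\\
\text{at }s_l':&\quad Y_j^-=2j,&Y_i^+&=2n+1\ \ (i\le l),&Y_i^+&=2i+1\ \ (i>l).
\end{align*}
At all other electrodes put $y=\operatorname{sign}f$, which imposes no restriction. The comparisons in (A2) involve no ties, so $\Po_y$ is the same for all nearby data.

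A partition is allowed at $s_l$ exactly when $\pi(i)>i$ for all $i\le l$, that is, when no $i\le l$ is the largest element of its block. It then has at most $n-l$ blocks. A partition is allowed at $s_l'$ exactly when $\pi(i)\le i$ for all $i>l$, that is, when every $i>l$ is the largest element of its block. It then has at least $n-l$ blocks.

In an element of $\Po_y$, the first of these partitions refines the second. They must therefore coincide, and they belong to
\[
\mathcal S_l=\{\alpha\in\NC_n:\text{the block maxima of $\alpha$ are }l+1,\dots,n\}.
\]
Note that $\mathcal S_0=\{\id\}$ and $\mathcal S_{n-1}=\{\gamma\}$. Each element of $\Po_y$ thus determines a chain $\alpha_0<\dots<\alpha_{n-1}$ with $\alpha_l\in\mathcal S_l$. Distinct members of $\mathcal S_l$ are incomparable, so this chain is constant on components. Every such chain occurs, since the remaining entries can be filled in by repetition.

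It remains to count the chains. Let $\alpha\in\mathcal S_l$ with $l\le n-2$, and put $i=l+1$ and $\kappa=\alpha^{-1}\gamma$. Since $\alpha(i)\le i<\gamma(i)$, the permutation $\kappa$ moves $i$. For each other $k$ in the cycle of $i$, rule (N) shows that $\alpha\circ(i\,k)$ is noncrossing and merges the block of $l+1$ with a block of larger maximum. It therefore lies in $\mathcal S_{l+1}$. By \eqref{eq:segner} and downward induction on $l$, at least $\mathrm w(\alpha^{-1}\gamma)$ chains continue from $\alpha$. For $\alpha=\id$ this gives $\Cat_{n-1}$, and Theorems~\ref{thm:class} and \ref{thm:cat} give the exact count. The preimage of this open set of data is open and nonempty, so it has positive prior probability.

Finally, if $m=2nd$, the phases $n\varphi$ of the equally spaced electrodes are the multiples of $\pi/d$. They are invariant under $\psi\mapsto\pi-\psi$, so every non-extreme level that occurs has all of its $2n$ points among the electrodes. There are at least $d-1\ge2n-4$ such levels.
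\end{proof}

For the current $\cos4\varphi$ and $m=40$, the five branches have the following partitions $(\alpha_1,\alpha_2)$:
\[
(12|3|4,\ 123|4),\quad(12|3|4,\ 124|3),\quad(13|2|4,\ 123|4),\quad(14|2|3,\ 124|3),\quad(14|2|3,\ 14|23).
\]
No choice of electrodes or data produces a sixth.

\subsection{Disk anomalies and dense measurements}

By Corollary~\ref{cor:stagger}, a disconnected $\Theta_y$ requires electrodes on a common level of $V$. The reason is that $\Theta$ allows unbounded contrast, so the voltage can vary sharply between electrodes. The requirement disappears if the whole boundary is observed, or if the contrast is bounded and the electrodes are dense.

\begin{proposition}\label{prop:disks}
Let $f=\cos n\varphi$ with $n\ge3$. There are $g\in C^\infty(\partial B)$ and $\delta,\rho_0>0$ such that
\[
\mathcal N=\Bigl\{A\in\textstyle\bigcup_K\A_K:\|u_A-g\|_{L^2(\partial B)}<\delta\Bigr\}
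\]
splits into $\Cat_{n-1}$ classes with the following properties.
\begin{enumerate}
\item[(a)] For any $K$, no $L^1$-continuous path in $\mathcal N\cap\A_K$ joins two classes.
\item[(b)] For all $\rho\ge\rho_0$ and $\varepsilon>0$, each class contains a conductivity $1+\rho\mathbf 1_D$ whose boundary voltage is uniformly within $\varepsilon$ of $g$, where $D$ is a finite union of disjoint closed disks in $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the data $y$ from Theorem~\ref{thm:sharp}. For each of its $\Cat_{n-1}$ chains, Lemmas~\ref{lem:build} and \ref{lem:voltage} give a generic map. With a common $\eta$, all these maps have the same boundary voltage. Subtract its mean and call the result $g$. By \eqref{eq:A}, the maps have the form $F_{A_j}$ with $u_{A_j}=g$ on $\partial B$.

Multiply all $A_j$ by one large constant and divide $g$ by it. This leaves the stream functions unchanged. By (H3), we may then assume that each $A_j$ is an $H$-limit of scalar conductivities with values in $[1,1+\rho_0]$, for some $\rho_0$.

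Choose disjoint intervals around the levels $s_l$ and $s_l'$ on which all differences $g(p_i(t))-g(q_j(t))$ stay away from zero. Fix a level $s_l^*$ between the intervals of $s_l$ and $s_l'$. If $\delta$ is small and $A\in\mathcal N$, Chebyshev's inequality gives a level in each interval at which the differences $u_A(p_i(t))-u_A(q_j(t))$ all have the same signs as those of $g$. Lemma~\ref{lem:inv}(a,c) and the block count in Theorem~\ref{thm:sharp} then show that $\pi_{F_A}(s_l^*)\in\mathcal S_l$. Define the class of $A$ by this chain. By Lemma~\ref{lem:inv}(b), it is unchanged under small uniform changes of $v_A$ within $\mathcal N$. Lemma~\ref{lem:forward}(a) now proves (a).

The $A_j$ represent all the classes. By (H3), each is an $H$-limit of conductivities $1+\rho\mathbf 1_D$. By Vitali's covering theorem, a measurable $D$ can be approximated in measure by finite unions of disjoint closed disks. So (b) follows from (H1) and Lemma~\ref{lem:forward}(a).
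\end{proof}

For fixed $\rho$, the boundary voltages are equicontinuous. On any sufficiently dense set of electrodes, an error below $\delta/3$ at each electrode therefore implies membership in $\mathcal N$. One cannot pass between the configurations in (b) by continuously moving, resizing, creating or removing disks without incurring a misfit of at least $\delta/3$, however small $\varepsilon$ is.

\section{Discussion}\label{sec:discussion}

With one current in the plane, the number of separate explanations of the data is bounded in terms of the oscillation of the current alone. The bound does not depend on the number of electrodes or on the smoothness class of the conductivity. Each explanation corresponds to a way of routing the lines of current, and the possible routings can be read from the order of the voltages.

This bears directly on the posterior-adapted designs proposed in \cite{GCC}. A scheme that grows a design continuously inside a region of small misfit needs a starting point in each $U_j$, and each $U_j$ that it misses carries a fixed share of the posterior at small noise. A more accurate forward solver cannot repair the omission. On the other hand, the $U_j$ are connected, and there are at most $\Cat_{n-1}$ of them. Algorithm~\ref{alg:list} lists the patterns to look for, and the label of a stored solution can be read from its stream function.

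The results have limits. We count the modes whose separation grows without bound as the noise vanishes. A prior may create additional barriers of bounded height, and the constants in Theorem~\ref{thm:post}(c) are not explicit. The exponential slowdown concerns diffusive exploration and does not exclude methods that jump between modes. A restriction to a low-dimensional family can also create modes of another kind. Indeed, twenty equally spaced electrodes with the current $\cos4\varphi$ fall under Corollary~\ref{cor:stagger}, so the two-parameter phantom reported in \cite{GCC} is not a separate branch in function space.

Three extensions remain open. \emph{Several currents:} each current gives its own poset, and the compatibility conditions between them are unknown. \emph{Weights of the modes:} Theorem~\ref{thm:post} shows that the limiting masses are positive, but gives no practical way to compute them. \emph{Three dimensions:} lines of current no longer separate the domain, so the obstruction used here is absent, and it is natural to ask whether $\Theta_y$ is then always connected.

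\end{document}
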